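# The Complexity of Per-Server Dominant-Share Fairness: PPAD-Completeness in General, and a Fast Distributed Algorithm for Positive Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-Server Dominant-Share Fairness (PS-DSF) was proposed as a multi-resource allocation rule that heterogeneous servers could reach through local decisions. We study when this is possible for divisible servers with placement constraints. Computing a PS-DSF allocation is PPAD-complete, and it remains hard with a small constant error, two resources, equal weights and three demand vectors. The hardness extends to the later $\alpha$PF-VDS rules for every fixed $\alpha>1$, and the distributed procedure proposed for PS-DSF can cycle on two servers. The picture changes when every user demands every resource. We give a distributed algorithm that then meets the PS-DSF conditions up to error $\varepsilon$ in $O(\varepsilon^{-1}\log^2(NK/\varepsilon))$ rounds, for $N$ equally weighted users and $K$ servers, and show that $\Omega(1/\varepsilon)$ rounds can be necessary. In the same case, exact fairness with a small fixed tolerance on saturation is polynomial-time equivalent to solving mean-payoff games.

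## I. Introduction

A cluster scheduler divides several resources among users whose tasks need them in different proportions and can run only on certain servers. Dominant Resource Fairness (DRF) [3] solves this problem for one server. Extensions such as DRFH [4] and TSF [5] give each user one cluster-wide share and equalize the shares by linear programming.

Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao [1] proposed that each server instead judge a user's total allocation by its own capacities. Their rule, PS-DSF, is envy-free and bottleneck fair and provides sharing incentive. A scheduler based on it has been prototyped in Mesos [6]. A central argument for the rule is that servers can compute it without a coordinator. An algorithm for doing so appears in [1], with its convergence left open.

The sequel [2] places PS-DSF at the end $\alpha=\infty$ of a family called $\alpha$PF-VDS. It obtains existence from a concave game, and it presents a convergent centralized method and a distributed heuristic. We know of no polynomial running-time bound for PS-DSF on divisible servers, and of no hardness result.

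Results for related problems do not settle the question. Upward max-min fairness has a convergent distributed algorithm [7], but there every link ranks users by the same share. Distributed fair packing algorithms [8], [9] optimize one concave objective. Under PS-DSF the servers rank users differently, and the allocation is an equilibrium among them.

**Our Contributions:** We determine which demand patterns make this equilibrium efficiently approximable.

- PS-DSF is PPAD-complete, and hard even with constant error (Theorem 1). So no local or centralized method always finds it in polynomial time, unless PPAD $\subseteq$ FP. The same hardness holds for every fixed $\alpha>1$ (Theorem 5), whereas $\alpha=1$ is a convex program.
- We introduce a smoothed rule that is unique, exactly envy-free and provides sharing incentive. Servers converge to it asynchronously (Theorem 2). With positive demands it yields approximate PS-DSF in a number of rounds that is optimal up to logarithmic factors and does not depend on the demands or capacities (Theorem 3).
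- With positive demands, exact fairness with nearly saturated servers is equivalent to mean-payoff games (Theorem 4).
- Call the set of resources that a user demands its *support*. A fixed family of permitted supports admits efficient approximation if its members are pairwise disjoint, and is PPAD-hard otherwise (Corollary 1). Mixing CPU-only jobs with CPU-and-GPU jobs is already on the hard side.

Our hardness proof starts from Pure-Circuit [14]. Our iteration borrows the Thompson-metric contraction argument for unbalanced Sinkhorn scaling [10]. Related dynamics for Fisher markets appear in [11], [12]. The new point is that the contraction survives a maximum over resources with user-dependent loads, and that its fixed point keeps the sharing properties.

Section II gives the model and a cycling example. Section III states the main results, Section IV extends them, and Section V concludes. Proofs are in the appendix.

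## II. Background and Model

There are $N$ users, $K$ servers and $M$ resources, and all data are rational. Server $i$ has capacity $c_{i,r}$ of resource $r$. User $n$ has a weight $\phi_n>0$, a nonzero demand vector $\mathbf d_n\ge0$, and a nonempty set $E_n$ of eligible servers. An eligible server has positive capacity for every resource that the user demands, and every server is eligible for someone. Demands are *positive* if $d_{n,r}>0$ for all $n,r$.

For $i\in E_n$ let

$$\gamma_{n,i}=\min_{r:\,d_{n,r}>0}\frac{c_{i,r}}{d_{n,r}},\qquad a_{n,i,r}=\frac{\gamma_{n,i}d_{n,r}}{c_{i,r}} .$$

Thus $\max_r a_{n,i,r}=1$. Set $\gamma_{n,i}=0$ for $i\notin E_n$, and ignore resources that a server lacks. Write $\Gamma_n=\sum_i\gamma_{n,i}$, $\Phi=\sum_n\phi_n$ and $R=\Phi/\min_n\phi_n$.

An allocation gives user $n$ a number $x_{n,i}\ge0$ of tasks on each $i\in E_n$, with total $x_n=\sum_i x_{n,i}$. It is feasible if every utilization $u_{i,r}=\sum_n x_{n,i}d_{n,r}/c_{i,r}$ is at most 1. This is the resource division model of [1]. In the time division model, PS-DSF coincides with proportional fairness [2], and we do not consider it further.

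### A. Exact and Approximate PS-DSF

The weighted virtual dominant share (VDS) of user $n$ at $i\in E_n$ is

$$s_{n,i}=\frac{x_n}{\phi_n\gamma_{n,i}} .$$

Every feasible allocation has $s_{n,i}<\bar s$, where $\bar s=1+\max_{n,\,i\in E_n}\Gamma_n/(\phi_n\gamma_{n,i})$.

**Definition 1.** Let $\varepsilon\ge0$ and $0\le\delta<1$. A feasible allocation is *$(\varepsilon,\delta)$-PS-DSF* if for every $n$ and $i\in E_n$ there is a resource $r$ with $d_{n,r}>0$ and $u_{i,r}\ge1-\delta$ such that

$$s_{m,i}\le(1+\varepsilon)s_{n,i}\quad\text{whenever }x_{m,i}d_{m,r}>0 .$$

We call $r$ a *bottleneck* of $n$ at $i$.

The case $\varepsilon=\delta=0$ is exactly PS-DSF [1, Theorem 1]. The parameter $\varepsilon$ relaxes fairness and $\delta$ relaxes saturation. An approximate solution need not be close to an exact one.

### B. Prices and the $\alpha$PF-VDS Family

Given prices $p_{i,r}\ge0$, define the *offer* of server $i\in E_n$ to user $n$ by

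$$o_{n,i}=\gamma_{n,i}\Big(\sum_r a_{n,i,r}\,p_{i,r}^{\alpha}\Big)^{-1/\alpha}\quad(1\le\alpha<\infty),\qquad o_{n,i}=\frac{\gamma_{n,i}}{\max_{r:\,d_{n,r}>0}p_{i,r}}\quad(\alpha=\infty).$$

Let $v_n=\max_{i\in E_n}o_{n,i}$.

**Definition 2.** A feasible allocation with prices is an *$(\varepsilon,\delta)$-equilibrium* if all offers are finite and

- (E1) $v_n/(1+\varepsilon)\le x_n/\phi_n\le v_n$;
- (E2) $x_{n,i}>0$ implies $o_{n,i}\ge v_n/(1+\varepsilon)$;
- (E3) $p_{i,r}>0$ implies $u_{i,r}\ge1-\delta$.

For finite $\alpha$, an allocation is $\alpha$PF-VDS if its part on each server $i$ maximizes $\sum_n x'_{n,i}/(\gamma_{n,i}s_{n,i}^\alpha)$ over feasible $x'$ [2, Definition 6]. By linear programming duality, with dual variables $p_{i,r}^\alpha/c_{i,r}$, these are exactly the $(0,0)$-equilibrium allocations.

**Lemma 1.** Every $(\varepsilon,\delta)$-PS-DSF allocation is part of an $(\varepsilon,\delta)$-equilibrium for $\alpha=\infty$.

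A user of integer weight $\phi$ can be replaced by $\phi$ identical users of weight 1. These users receive the same offers, so adding their allocations preserves (E1)–(E3). Constructions with bounded integer weights therefore also apply to equal weights.

### C. A Cluster on Which the Server Procedure Cycles

Algorithm I of [1] starts from DRF on each server and then visits the servers in turn. A visited server rearranges its own tasks until every eligible user has a bottleneck there.

Take capacities $\mathbf c_1=(480,20)$ and $\mathbf c_2=(64,2)$. Three users have demands $(40,1)$, $(1,1)$, $(1,0)$ and weights $5,3,1$. User 1 is eligible only on server 1, and the others on both. Initially server 2 gives 2 tasks to user 2 and 62 tasks to user 3. Table I shows the next four visits.

*Table I. One period of the server procedure. Entries refer to users 1, 2, 3.*

| Server | Tasks on it afterwards | Weighted VDS there | Bottlenecks |
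|---|---|---|---|
| 1 | 11, 9, 31 | 11/60, 11/60, 93/480 | 2, 2, 1 |
| 2 | –, 0, 64 | –, 3/2, 95/64 | –, 1, 1 |
| 1 | 10, 10, 70 | 1/6, 1/6, 134/480 | 2, 2, 1 |
| 2 | –, 2, 62 | –, 2, 132/64 | –, 2, 1 |

**Proposition 1.** On this cluster every completed visit follows Table I, which repeats forever. None of the four allocations is PS-DSF.

## III. Computing Per-Server Dominant-Share Fairness

### A. General Demands

The cycle comes from negative feedback. When users 1 and 2 are stopped by resource 2, user 3 inherits what they leave of resource 1. This effect is strong enough to build logic gates.

**Theorem 1.** Computing a PS-DSF allocation is PPAD-complete. There is a constant $\varepsilon_0>0$ for which computing an $(\varepsilon_0,\varepsilon_0)$-PS-DSF allocation is PPAD-hard. This holds with two resources, equal weights, three distinct demand vectors, and at most three eligible servers per user.

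### B. A Distributed Algorithm and Its Properties

Fix an integer $\beta\ge1$. Each user announces an estimate $X_n>0$ of its total. Server $i$ gives its eligible users dominant shares proportional to weights that fall steeply with the estimated VDS:

$$w_{n,i}=\phi_n\Big(\frac{\phi_n\gamma_{n,i}}{X_n}\Big)^{\beta},\qquad D_i=\max_r\sum_n a_{n,i,r}w_{n,i},\qquad x_{n,i}(X)=\frac{\gamma_{n,i}w_{n,i}}{D_i}. \tag{1}$$

The allocation $x(X)$ is feasible and saturates a resource on every server.

> **Algorithm A**
>
> 1. Each user starts with $X_n=\Gamma_n$.
> 2. Repeatedly, each server announces $D_i$, and each user replaces $X_n$ by
> $$T(X)_n=\Big(\sum_{i\in E_n}\frac{(\phi_n\gamma_{n,i})^{\beta+1}}{D_i}\Big)^{1/(\beta+1)} .$$

Equivalently, $T(X)_n^{\beta+1}=X_n^\beta\,x_n(X)$. So a user keeps a geometric moving average of the tasks it receives.

At a fixed point, let each server finish by progressive filling. It raises $x_{n,i}/\gamma_{n,i}$ at rate $\phi_n$ for each eligible user, until a resource that this user demands is saturated. We call the result *soft PS-DSF*. With positive demands this last step does nothing.

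Sharing incentive means $x_n\ge\phi_n\Gamma_n/\Phi$. Envy-freeness means that user $n$ could run at most $\phi_mx_n/\phi_n$ tasks on its eligible servers using the resources of user $m$.

**Theorem 2.** Let the demands be arbitrary.

(a) $T$ is a contraction with factor $\beta/(\beta+1)$ in the metric $\operatorname{dist}(X,X')=\max_n|\ln(X_n/X'_n)|$. Algorithm A converges to its unique fixed point $X^*$ from any positive start. This remains true with arbitrary finite message delays, provided every node keeps updating.

(b) Soft PS-DSF is envy-free, provides sharing incentive, and equals DRF on a single server. On every eligible server, each user demands some saturated resource.

In a *round*, users and servers exchange messages along eligible pairs. Algorithm A sends one number per message.

**Theorem 3.** Let the demands be positive.

(a) For $\varepsilon,\delta\in(0,1)$, take
$$\beta=\Big\lceil\frac2\varepsilon\ln\frac{16KR}{\delta}\Big\rceil .$$
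Algorithm A, followed by a local trimming step, gives an $(\varepsilon,\delta)$-PS-DSF allocation in $O(\beta\log(\beta/\delta))$ rounds. The total computation is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

(b) For $0<\varepsilon\le10^{-3}$ and $\delta\le1/10$, every deterministic distributed algorithm needs $\Omega(1/\varepsilon)$ rounds on some cluster with two resources and $O(1/\varepsilon)$ servers.

### C. Exact Fairness

In a mean-payoff game, players Max and Min move a token forever on a directed graph with integer weights written in binary. The problem is to decide whether Max can keep the long-run average weight nonnegative.

**Theorem 4.** Let the demands be positive.

(a) For $0<\delta<1$, a $(0,\delta)$-PS-DSF allocation can be computed in time polynomial in the input size and $1/\delta$, given an oracle for mean-payoff games.

(b) Mean-payoff games reduce in polynomial time to computing a $(0,1/10)$-PS-DSF allocation. The reduction uses equal weights and only the demand vectors $(1,\frac1{10})$ and $(\frac1{10},1)$.

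Hence the two problems are polynomial-time Turing equivalent for every fixed $0<\delta\le1/10$. A recent preprint gives a deterministic quasi-polynomial algorithm for mean-payoff games [19]. By (a), that bound transfers to exactly fair allocation for fixed $\delta>0$, and a polynomial bound would transfer too.

## IV. Extensions

The rules with $\alpha\ge1$ are those for which [2] proves envy-freeness and sharing incentive. The rule $\alpha=1$ maximizes $\sum_n\phi_n\ln x_n$. All the others are hard, and for finite $\alpha$ positive demands do not help.

**Theorem 5.** For every fixed $\alpha\in(1,\infty]$ there is $\varepsilon_\alpha>0$ such that computing an $(\varepsilon_\alpha,\varepsilon_\alpha)$-equilibrium is PPAD-hard, under the restrictions of Theorem 1. For $\alpha<\infty$ the demands can also be taken positive.

This does not conflict with the convergence result of [2]. It excludes a polynomial running time unless PPAD $\subseteq$ FP.

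For PS-DSF itself, the boundary is determined by the supports.

**Corollary 1.** Fix a family $\mathcal S$ of nonempty sets of resources, and require every user's support to belong to $\mathcal S$. If the members of $\mathcal S$ are pairwise disjoint, an $(\varepsilon,\delta)$-PS-DSF allocation can be computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. Otherwise the problem is PPAD-hard for some constant $\varepsilon=\delta>0$.

## V. Conclusion

Approximate PS-DSF can be reached quickly by local decisions when supports are equal or disjoint. Once other overlaps are permitted, it is PPAD-hard even for a central scheduler. Soft PS-DSF is available in both cases and keeps envy-freeness and sharing incentive exactly. We make no claim that it is strategy-proof or Pareto optimal.

The hardness results are worst-case, and their error constants are small. Two questions about positive demands remain. For $\varepsilon=\delta=0$ we show only that the problem lies in PPAD and is at least as hard as mean-payoff games. We also do not know whether the original server procedure converges in that case.

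## Appendix

### Proof of Lemma 1

If $u_{i,r}\ge1-\delta$, put $p_{i,r}=1/\max\{s_{m,i}:x_{m,i}d_{m,r}>0\}$. Otherwise put $p_{i,r}=0$. This gives (E3).

The bottleneck of $n$ at $i$ shows that $0<o_{n,i}\le(1+\varepsilon)x_n/\phi_n$. In particular $x_n>0$. If $x_{n,i}>0$, every resource demanded by $n$ has $p_{i,r}\le1/s_{n,i}$, so $o_{n,i}\ge x_n/\phi_n$. These inequalities give (E1) and (E2). ∎

### Proof of Proposition 1

With the other servers fixed, at most one allocation on server $i$ gives every user a bottleneck there. Suppose that $x$ and $x'$ both do. Among the users on which they differ, and over both allocations, take the smallest VDS. Say it belongs to user $n$ under $x$, so that $x_{n,i}<x'_{n,i}$.

The bottleneck $r$ of $n$ under $x$ is saturated. Hence some $m$ with $d_{m,r}>0$ has $x'_{m,i}<x_{m,i}$. Then $s'_{m,i}<s_{m,i}\le s_{n,i}$, contradicting the choice of $n$.

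In the example, the weighted VDS values are $x_1/60$, $x_2/60$, $x_3/480$ at server 1, and $x_2/6$, $x_3/64$ at server 2. Substitution verifies feasibility and the listed bottlenecks in each row of Table I. The last row restores the initial state of server 2, so the rows repeat. Every visit changes the allocation, which by uniqueness could not happen at a PS-DSF allocation. ∎

### Proof of Theorems 1 and 5

**Membership in PPAD.** Use variables $x_{n,i}\in[0,2\gamma_{n,i}]$ and $t_{i,r}\in[0,\bar s]$. Consider the map

$$x_{n,i}\mapsto x_{n,i}+\phi_n\gamma_{n,i}\min_{r:\,d_{n,r}>0}t_{i,r}-x_n,\qquad t_{i,r}\mapsto t_{i,r}+1-u_{i,r},$$

with each coordinate clipped to its interval. It is built from addition, minimum, maximum and multiplication by rational constants. Finding an exact fixed point of such a map is in PPAD [15].

Take a fixed point. If $u_{i,r}>1$, then $t_{i,r}=0$, and the map would decrease every positive $x_{n,i}$ with $d_{n,r}>0$. So $x$ is feasible, and $x_{n,i}<2\gamma_{n,i}$. It follows that

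$$\min_{r:\,d_{n,r}>0}t_{i,r}\le s_{n,i},\qquad\text{with equality if }x_{n,i}>0 .$$

A minimizing $r$ has $t_{i,r}<\bar s$, so it is saturated. Every $m$ with $x_{m,i}d_{m,r}>0$ has $s_{m,i}\le t_{i,r}\le s_{n,i}$. Thus $x$ is PS-DSF.

By Lemma 1, the hardness in Theorem 1 follows from Theorem 5, which we now prove.

**The source problem.** A Pure-Circuit instance is a possibly cyclic circuit in which each node is the output of exactly one gate. One must give the nodes values in $\{0,1,\bot\}$ subject to these rules.

- NOT negates an input in $\{0,1\}$.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

This problem is PPAD-complete even if every node is the input of exactly one gate [14, Corollary 2.3].

An *inverter* $g$ has one or two input inverters, a threshold $\tau_g\in\{\frac13,\frac23\}$, and a real signal $\sigma_g$. With the maximum taken over its inputs $h$, it must satisfy

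$$\max_h\sigma_h\ge\tau_g+0.1\ \Rightarrow\ \sigma_g\le0.1,\qquad \max_h\sigma_h\le\tau_g-0.1\ \Rightarrow\ \sigma_g\ge0.9. \tag{2}$$

Read signals at most $0.1$ as 0, signals at least $0.9$ as 1, and all others as $\bot$. One inverter implements NOT or NOR. For PURIFY, feed the input to two inverters with different thresholds, and follow each by a NOT. Every real number is at least $\frac13+0.1$ or at most $\frac23-0.1$, so one output lies in $\{0,1\}$.

It therefore suffices to realize (2) in a network where each inverter is read by at most two others.

**Parameters.** Let $k$ be a large integer and $\varepsilon=\delta=k^{-4}$. Asymptotic notation refers to $k\to\infty$ with $\alpha$ fixed, uniformly over networks and equilibria. In the end $k$ is a constant depending only on $\alpha$.

For $\alpha=\infty$, put $F=4$ and $\eta=k^{-2}$. For finite $\alpha$, put $F=\lceil k^{(1+1/\alpha)/2}\rceil$ and choose a rational $\eta>0$ such that

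$$4(4\eta)^{-1/\alpha}=F\,(1+O(k^{-2})). \tag{3}$$

Equation (3) also holds for $\alpha=\infty$, with $1/\alpha=0$. In both cases

$$F=o(k),\qquad \eta=o(1/k).$$

For finite $\alpha$ we have $\eta=O(k^{-(\alpha+1)/2})$, and this is where $\alpha>1$ is used.

Let $\theta_g=1+(1+\tau_g)/k$. For finite $\alpha$ define

$$\mu=(1-\eta k)(F/k)^\alpha=o(1),\qquad\hat\theta_g=(\theta_g^{-\alpha}+\mu)^{-1/\alpha}.$$

For $\alpha=\infty$ let $\hat\theta_g=\theta_g$. Let $G_g$ be an integer within 1 of $k^2\hat\theta_g$, so that $G_g=k^2(1+o(1))$.

**Construction.** Inverter $g$ has a server $I_g$ with capacities $((G_g+1)/k,\;G_g)$ and a server $O_g$ with capacities $(1,4)$. It has three users.

| User | Demand | Weight | Eligible servers |
|---|---|---|---|
| $A_g$ | $(1/k,\,1)$ | $k^2$ | $I_g$ |
| $B_g$ | $(\eta,\,1)$ | $1$ | $I_g$, and $O_h$ for each input $h$ |
| $C_g$ | $(1,\,0)$ | $F$ | $I_g$, $O_g$ |

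Fix an $(\varepsilon,\delta)$-equilibrium and an inverter, and drop the subscript $g$. Let $Z$ be the total of $C$, and let $y$ be the number of tasks of $B$ on $I$. Let $o_A$ and $o_B$ be the offers of $I$ to $A$ and $B$. Define the signal by

$$\sigma=k(Z-1)-1.$$

*Step 1: $C$ runs on both of its servers.* Its offers are finite, so resource 1 has a positive price on both. By (E3), its utilization is at least $1-\delta$ on both.

Every task of another user takes one unit of resource 2. Such tasks therefore take at most $G/k<(1-\delta)(G+1)/k$ of resource 1 on $I$, and at most $4\eta$ on $O$. So $C$ runs on both servers, and $Z\ge1/2$. By (E1) and (E2), both of its offers equal $(Z/F)(1+O(\varepsilon))$. Hence

$$p_{O,1}=\frac FZ(1+O(\varepsilon)),\qquad \frac{p_{I,1}}G=\frac{F}{kZ}(1+O(k^{-2}))=o(1). \tag{4}$$

*Step 2: $A$ and $B$ nearly fill resource 2 of $I$.* Both have $\gamma=G$ on $I$. Since $x_A\le G$, (E1) gives $o_A\le1+o(1)$. If $p_{I,2}=0$, then $o_A\ge G/p_{I,1}$, which tends to infinity by (4). So $p_{I,2}>0$, and (E3) gives

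$$x_A=G-y+O(k^{-2}). \tag{5}$$

For $\alpha=\infty$ we have $o_B=o_A$. For finite $\alpha$, the coefficient vectors $a$ of $A$ and $B$ on $I$ are $(\frac G{G+1},1)$ and $(\frac{\eta kG}{G+1},1)$. With (4), this gives

$$o_A^{-\alpha}-o_B^{-\alpha}=(1-\eta k)\frac G{G+1}\Big(\frac{p_{I,1}}G\Big)^\alpha=\mu Z^{-\alpha}(1+O(k^{-2})). \tag{6}$$

The right side is $o(1)$. So in both cases $o_B\le1+o(1)$, and (E1) and (E2) give $y\le1+o(1)$.

*Step 3: the signal is $y$, and $o_B$ is nearly constant.* Add what is left of resource 1 on the two servers, and use (5):

$$Z=1+\frac{G+1}k-\frac{x_A}k+o(1/k)=1+\frac{1+y}k+o(1/k).$$

Thus $\sigma=y+o(1)$ and $Z=1+O(1/k)$. The right side of (6) is now $\mu+o(1/k)$. By (5) and (E1), $o_A=\hat\theta+O(k^{-2})$. The definition of $\hat\theta$ then gives, for every $\alpha$,

$$o_B=1+\frac{1+\tau}k+o(1/k). \tag{7}$$

*Step 4: $O$ transmits the signal.* Consider a user $B_{g'}$ that is eligible on $O$. It has $\gamma=4$ and $a=(4\eta,1)$ there. If $p_{O,2}=0$, then by (3) and (4) its offer from $O$ is

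$$\frac{4}{(4\eta)^{1/\alpha}p_{O,1}}=Z(1+O(k^{-2}))=1+\frac{1+\sigma}k+o(1/k). \tag{8}$$

A positive $p_{O,2}$ cannot raise this offer. By (E1) and (E2), each such user therefore runs at most $1+o(1)$ tasks on $O$. There are at most two of them, so $u_{O,2}\le\frac12+o(1)$. Hence $p_{O,2}=0$, and (8) holds.

*Step 5: the inverter works.* User $B_g$ compares its offer (7) with the offers (8) from the servers $O_h$ of its inputs.

If some $\sigma_h\ge\tau_g+0.1$, then $O_h$ beats $I_g$ by a factor greater than $1+\varepsilon$. By (E2), $y=0$, and so $\sigma_g=o(1)$.

If all $\sigma_h\le\tau_g-0.1$, then $B_g$ runs only on $I_g$. By (E1), $y=1+o(1)$, and so $\sigma_g=1+o(1)$.

This proves (2) for large $k$. The weights are bounded integers, so they can be made equal.

**Positive demands for finite $\alpha$.** Fix $k$, and replace the demand $(1,0)$ by $(1,\eta')$ for a small constant $\eta'>0$. Take an $(\varepsilon/3,\delta/3)$-equilibrium of the new instance. The following bounds are uniform as $\eta'\to0$.

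If resource 2 has a positive price on a server, it is nearly saturated, and $C$ uses only $O(\eta')$ of it. Some other user then has a number of tasks there that is bounded away from zero, and hence so is its offer. This bounds the price of resource 2 from above.

The offers to $C$ are bounded above, by feasibility and (E1). So the price of resource 1 is bounded away from zero. Resetting $\eta'$ to 0 therefore raises the offers to $C$ by a factor $1+O(\eta')$ and lowers utilizations by $O(\eta')$. For small $\eta'$ the result is an $(\varepsilon,\delta)$-equilibrium of the original instance. ∎

### Proof of Theorem 2

(a) If $\operatorname{dist}(X,X')\le\Delta$, then each $w_{n,i}$ changes by a factor of at most $e^{\beta\Delta}$. So does each $D_i$. Hence each $T(X)_n$ changes by a factor of at most $e^{\beta\Delta/(\beta+1)}$. Banach's theorem gives the unique fixed point and convergence.

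For delays we use the standard argument for maximum-norm contractions [13]. Suppose that all estimates stored or in transit are within $\Delta$ of $X^*$, and all such values $\ln D_i$ are within $\beta\Delta$ of their values at $X^*$. Updates preserve these bounds, and every new estimate is within $\beta\Delta/(\beta+1)$ of $X^*$. After finitely long, all older estimates, and all values $D_i$ computed from them, have been replaced. The bounds then hold with $\beta\Delta/(\beta+1)$ in place of $\Delta$, and the argument repeats.

(b) At the fixed point, $x_n(X^*)=X_n^*$. Put

$$t_i=D_i^{-1/(\beta+1)},\qquad V_n=X_n^*/\phi_n,\qquad y_{n,i}=x_{n,i}(X^*)/\gamma_{n,i},$$

with $y_{n,i}=0$ for $i\notin E_n$. Then

$$V_n^{\beta+1}=\sum_i(\gamma_{n,i}t_i)^{\beta+1},\qquad y_{m,i}=\phi_mt_i\Big(\frac{\gamma_{m,i}t_i}{V_m}\Big)^\beta .$$

Hölder's inequality gives, for all $n$ and $m$,

$$\sum_i\gamma_{n,i}y_{m,i}=\phi_m\sum_i(\gamma_{n,i}t_i)\Big(\frac{\gamma_{m,i}t_i}{V_m}\Big)^\beta\le\phi_mV_n. \tag{9}$$

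Every server has a saturated resource, so $\sum_my_{m,i}\ge1$. Summing (9) over $m$ gives $\Gamma_n\le\Phi V_n$. Together with feasibility,

$$\phi_n\Gamma_n/\Phi\le X_n^*\le\Gamma_n. \tag{10}$$

This is sharing incentive, and progressive filling preserves it.

Let the filling step add $\phi_n\lambda_{n,i}$ to $y_{n,i}$. Consider a server $i$ eligible for both $n$ and $m$. If $\lambda_{m,i}>\lambda_{n,i}$, then $n$ was stopped by a resource that $m$ does not demand, so $m$'s bundle there is worthless to $n$. Otherwise that bundle holds at most a fraction $y_{m,i}+\phi_m\lambda_{n,i}$ of every resource.

By (9), the total value of $m$'s bundles to $n$ is thus at most

$$\phi_m\Big(V_n+\sum_i\gamma_{n,i}\lambda_{n,i}\Big)=\phi_mx_n/\phi_n .$$

This is envy-freeness. On a single server $y_{n,1}=\phi_nt_1$, which is the first stage of DRF, and the filling step completes DRF. The last claim is the stopping rule of that step. ∎

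### Two Lemmas for Positive Demands

Define the *residual* of $X$ as $\max_n|\ln(x_n(X)/X_n)|$. It equals $(\beta+1)\operatorname{dist}(T(X),X)$. By Theorem 2(a), it is $(2\beta+1)$-Lipschitz in $X$ and vanishes at $X^*$.

To *trim* $x(X)$, let $S_i$ be the minimum of $X_n/(\phi_n\gamma_{n,i})$ over users eligible on $i$. Retain the pair $(n,i)$ if $X_n/(\phi_n\gamma_{n,i})\le(1+\varepsilon)S_i$, and delete its tasks otherwise. Then each user scales its remaining tasks to the total $(1-\delta/4)X_n$.

**Lemma 2.** Let demands be positive, let $\beta$ be as in Theorem 3, and let $X$ have residual at most $\delta/8$. Trimming gives an $(\varepsilon,\delta)$-PS-DSF allocation. It lowers each utilization by at most $\delta/2$, and each retained pair $(m,i)$ has $s_{m,i}\le(1+\varepsilon)\min_ns_{n,i}$.

*Proof.* Put $\lambda=(1+\varepsilon)^{-\beta}\le\delta/(16KR)$, and let user $n^*$ attain $S_i$. We have $D_i\ge w_{n^*,i}$. So a deleted pair $(m,i)$ has dominant share $w_{m,i}/D_i\le\lambda\phi_m/\phi_{n^*}$. Deletion therefore lowers each utilization by at most $\lambda R\le\delta/16$.

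By (1), $x_{m,i}(X)/X_m=(\phi_m\gamma_{m,i}/X_m)^{\beta+1}/D_i$. For a deleted pair this is at most $\lambda\,x_{n^*,i}(X)/X_{n^*}\le2\lambda$. So user $m$ loses at most $2K\lambda X_m\le\delta X_m/8$ tasks.

Its remaining total lies between $(1-\delta/4)X_m$ and $e^{\delta/8}X_m$. Its scaling factor therefore lies in $[1-3\delta/8,\,1]$. The result is feasible, and each utilization has fallen by at most $\delta/16+3\delta/8\le\delta/2$.

All totals are now the same multiple of the estimates, which gives the VDS inequality. The resource that was saturated on server $i$ is demanded by every user, so it is a bottleneck for all of them. ∎

The lower bounds use the following *graph cluster*. Take a bipartite directed graph with in-degrees at most 2 and out-degrees 1 or 2. Each vertex $i$ belongs to Max or Min and carries a number $\rho_i\in[0.995,1.005]$.

Each vertex is a server. Its *own* resource is 1 or 2, according to its side of the bipartition. It has capacity 1 of its own resource and $\rho_i$ of the other. The users of $i$ demand 1 of its own resource and $1/10$ of the other. They are:

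- a *resident* of weight 4, eligible only on $i$;
- if $i$ belongs to Max, one *mover* of weight 1, eligible on $i$ and on all its successors;
- if $i$ belongs to Min, one mover of weight 1 for each successor $j$, eligible on $i$ and $j$.

In an equilibrium for $\alpha=\infty$, put $t_i=1/\max_rp_{i,r}>0$. A user of $i$ is offered $t_i$ by $i$ and $\rho_jt_j$ by an eligible successor $j$. Let $f_i$ be the maximum of $\rho_jt_j$ over the successors if $i$ belongs to Max, and the minimum if it belongs to Min.

**Lemma 3.** For $\varepsilon\le10^{-3}$, every $(\varepsilon,1/10)$-equilibrium of a graph cluster satisfies

$$\min\{0.214,\ f_i/(1+\varepsilon)\}\le t_i\le\max\{0.201,\ (1+\varepsilon)f_i\}.$$

*Proof.* The resident has between $4t_i/(1+\varepsilon)$ and $4t_i$ tasks, so $t_i\le(1+\varepsilon)/4$. At most two movers of other vertices can run on $i$, each with at most $(1+\varepsilon)\rho_it_i$ tasks.

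The other resource therefore has utilization at most $0.1/\rho_i+2(1+\varepsilon)t_i<0.9$, so its price is zero. Offers are finite, so the own resource has a positive price and utilization at least $0.9$.

If $t_i>(1+\varepsilon)f_i$, some mover of $i$ runs only on $i$. Feasibility gives $5t_i/(1+\varepsilon)\le1$, and so $t_i\le0.201$.

If $(1+\varepsilon)t_i<f_i$, no mover of $i$ runs on $i$. Then $4t_i+0.2(1+\varepsilon)\rho_it_i\ge0.9$, and so $t_i\ge0.214$. ∎

### Proof of Theorem 3

(a) By (10), the initial distance to $X^*$ is at most $\ln R\le\beta$. After $\lceil(\beta+1)\ln(8\beta(2\beta+1)/\delta)\rceil$ iterations it is at most $\delta/(8(2\beta+1))$. The residual is then at most $\delta/8$, and Lemma 2 applies. Trimming takes a constant number of rounds.

An error $\xi$ in each update of $\ln X_n$ adds at most $(\beta+1)\xi$ to the final distance. So rational estimates of polynomial length suffice, with $O(\beta)$ additional iterations. From such estimates, (1) and the trimming are evaluated exactly in time polynomial in their length, the input size and $\beta$.

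(b) Build a graph cluster on the path $0\to1\to\dots\to L$, with $L=\lfloor1/(40\varepsilon)\rfloor$ and all $\rho_i=1$. Vertex $L$ has no mover, and its resident has weight 4 or 5. Apply Lemma 1 to the output of the algorithm.

The last two computations in Lemma 3 give $t_L\ge0.214$ for weight 4, and $t_L\le0.201$ for weight 5. Applying Lemma 3 along the path gives $t_0\ge0.214\,e^{-1/40}$ in the first case and $t_0\le0.201\,e^{1/40}$ in the second.

So the resident of server 0 has more than $0.83$ tasks in the first case and fewer than $0.83$ in the second. The two instances differ only at distance at least $L$ from that server, so $\Omega(L)$ rounds are needed. Knowing $N$, $K$ and $R$ does not help, since both paths can be placed in one cluster and their last residents exchanged. ∎

### Proof of Theorem 4

**Part (b).** First normalize the game on its vertex set $V$. Multiply the edge weights by $|V|+1$ and add 1. A simple cycle is now positive if it was nonnegative, and negative otherwise.

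Reduce the in-degrees and out-degrees to at most 2 with binary trees of zero-weight edges, where each out-tree belongs to the owner of its root. Then subdivide every edge and move its weight to the new vertex. This gives a bipartite graph, again with vertex set called $V$, with integer vertex weights $\omega_i$.

By positional determinacy [16], the winner from a vertex has a positional strategy under which all reachable simple cycles are positive (for Max) or negative (for Min).

Let $W=\max(1,\max_i|\omega_i|)$ and $\Lambda=200|V|W^2$, and take the graph cluster with $\rho_i=1+\omega_i/\Lambda$. Any product of at most $|V|$ of the $\rho_i$ lies in $[1/1.01,\,1.01]$. Since $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, the product around a simple cycle exceeds 1 if the cycle is positive, and is below 1 if it is negative.

Take a $(0,1/10)$-PS-DSF allocation and apply Lemma 1. The resident of $i$ has exactly $4t_i$ tasks. We claim that Max wins from $i$ if and only if $t_i\ge0.2075$.

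Suppose that Max wins from $i$ and $t_i<0.2075$. At any vertex $j$ with $t_j<0.214$, Lemma 3 gives $t_j\ge f_j$. So there is a move to some $j'$, consistent with Max's strategy, with $t_j\ge\rho_{j'}t_{j'}$. Follow such moves from $i$. For $|V|$ steps the values stay below $0.2075\cdot1.01<0.214$. The walk therefore closes a simple cycle with product at most 1, a contradiction.

Suppose that Min wins from $i$ and $t_i\ge0.2075$. At any vertex with $t_j>0.201$ we have $t_j\le f_j$. Follow moves consistent with Min's strategy that satisfy $t_j\le\rho_{j'}t_{j'}$. For $|V|$ steps the values stay at least $0.2075/1.01>0.201$. The walk closes a simple cycle with product at least 1, again a contradiction.

**Part (a).** We may assume that $1/\delta$ is an integer. We will choose $\varepsilon$ exponentially small, so that the $\beta$ of Theorem 3 is exponentially large but has polynomially many bits. The plan is to replace $T$ by a small circuit, find a fixed point of the circuit with the oracle, and finish with a linear program.

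*Step 1: the linear program.* Suppose we are given a set of retained pairs and a resource $r_i$ for each server. Minimize $\xi\ge0$ over feasible allocations supported on the retained pairs, subject to

$$u_{i,r_i}\ge1-\delta,\qquad s_{m,i}\le s_{n,i}+\xi\quad\text{for all retained }(m,i)\text{ and all }n\text{ with }i\in E_n .$$

The coefficients do not involve $\varepsilon$. By the usual determinant bound there is a polynomially bounded $P$, valid for all choices of pairs and resources, such that a positive optimum is at least $2^{-P}$. Set $\varepsilon=2^{-P-1}/\bar s$.

Suppose we have a rational $X$ of polynomial length with residual at most $\delta/8$. Its retained pairs are found by exact comparisons. Evaluating (1) numerically in logarithms, we find for each server a resource $r_i$ with utilization at least $1-\delta/2$ under $x(X)$.

By Lemma 2, the trimmed allocation is feasible for the program with $\xi=\varepsilon\bar s<2^{-P}$. So the optimum is 0, and an optimal solution is $(0,\delta)$-PS-DSF. It remains to find such an $X$.

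*Step 2: logarithmic coordinates.* Put $z_n=\beta\ln X_n$. In these coordinates $T$ becomes $\Psi(z)=\frac\beta{\beta+1}Y(z)$, where

$$Y_n(z)=\ln\sum_{i\in E_n}\exp\big((\beta+1)\ln(\phi_n\gamma_{n,i})+\ell_i(z)\big),$$

$$\ell_i(z)=\min_r\Big[-\ln\sum_m\exp\big(\ln(a_{m,i,r}\phi_m)+\beta\ln(\phi_m\gamma_{m,i})-z_m\big)\Big].$$

Let $z^*$ be its fixed point. By (10), we can compute a polynomially bounded integer $H$ with $\|z^*\|_\infty\le\beta(H-1)$. Let $\operatorname{clip}$ denote coordinatewise projection onto $[-\beta H,\beta H]$.

A *min-max circuit* uses constants, addition of a constant, minimum and maximum. We approximate $\operatorname{clip}\circ\Psi$ by such a circuit. Put $Q=32(N+K+3)/\delta$.

*Step 3: sums of exponentials.* Given $b_1,\dots,b_J$, let $\lambda$ be the $Q$-th largest of the $JQ$ numbers $b_j+\ln(Q/q)$, where $1\le q\le Q$. We claim that

$$\lambda\le\ln\sum_je^{b_j}\le\lambda+J/Q. \tag{11}$$

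Index $j$ supplies at most $Qe^{b_j-\lambda}$ of the numbers that are at least $\lambda$. There are at least $Q$ such numbers, which gives the left inequality.

Let index $j$ supply $q_j$ numbers strictly above $\lambda$. Then $\sum_jq_j<Q$ and $Qe^{b_j-\lambda}\le q_j+1$. Summing over $j$ gives the right inequality.

A sorting network computes $\lambda$ with polynomially many minima and maxima. Likewise $-\ln\sum_je^{-b_j}$ is approximated by the $Q$-th smallest of the numbers $b_j-\ln(Q/q)$. This covers both layers of $Y$.

*Step 4: the factor $\beta/(\beta+1)$.* For real $y$, consider

$$\max\Big\{-\beta H,\ \max_\kappa\ \min\{y-\kappa,\ \beta\kappa\}\Big\}, \tag{12}$$

where $\kappa$ ranges over the multiples of $1/Q$ in $[-H,H]$. Every inner minimum is at most $\beta y/(\beta+1)$ and at most $\beta H$.

If $|y|\le(\beta+1)H$, a grid point $\kappa$ with $0\le\kappa-y/(\beta+1)\le1/Q$ comes within $1/Q$ of $\beta y/(\beta+1)$. For larger $|y|$, (12) equals $\beta H$ or $-\beta H$, according to the sign of $y$. So (12) is within $1/Q$ of $\operatorname{clip}(\beta y/(\beta+1))$. Its size does not depend on $\beta$, apart from the lengths of the constants.

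In each of the two layers of Step 3, replace the constant attached to each sorted number by a multiple of $1/Q$ within $1/Q$ of it. All the operations are nonexpansive in the maximum norm, so the errors add. We obtain a min-max circuit $\tilde\Psi$ of polynomial size, with values in $[-\beta H,\beta H]^N$, such that

$$\|\tilde\Psi(z)-\operatorname{clip}(\Psi(z))\|_\infty\le\frac{N+K+3}Q=\frac\delta{32}\qquad\text{for all }z. \tag{13}$$

*Step 5: a fixed point of the circuit.* Consider the vectors $z\in(\mathbb Z/Q)^N$ with $z\le\tilde\Psi(z)$. This set is nonempty and bounded above. Since $\tilde\Psi$ is monotone, the set is closed under maxima and is mapped into itself. So it has a greatest element, which is a fixed point.

We use the following known result [17], [18]. Deciding whether a finite system of constraints $\zeta\le\max(\zeta',\zeta'')+c$, with integers $c$ written in binary, has an integer solution is polynomial-time equivalent to mean-payoff games.

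Scale by $Q$ and introduce a variable for each gate. Require each variable to be at most the value of its gate, so that a minimum gives two constraints. Require each $z_n$ to be at most its output variable, and express constants relative to a reference variable. By monotonicity, this system expresses $z\le\tilde\Psi(z)$. A lower bound on $z_n$ is one more constraint of the same form. Binary search with the oracle therefore finds each coordinate of the greatest element.

*Step 6: back to the allocation.* Let $z=\tilde\Psi(z)$. The map $\operatorname{clip}\circ\Psi$ is a contraction with factor $\beta/(\beta+1)$ and fixed point $z^*$. So (13) gives

$$\|z-z^*\|_\infty\le(\beta+1)\delta/32\le\beta .$$

Hence $\|\Psi(z)\|_\infty\le\beta H$, and the clipping is inactive at $z$. By (13) again, $\|\Psi(z)-z\|_\infty\le\delta/32$.

The vector with coordinates $e^{z_n/\beta}$ thus has residual at most $\frac{\beta+1}\beta\cdot\frac\delta{32}\le\delta/16$. Choose a rational $X$ within distance $\delta/(16(2\beta+1))$ of it. Polynomially many bits suffice, because $|z_n/\beta|\le H$. This $X$ has residual at most $\delta/8$, as Step 1 requires. ∎

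### Proof of Corollary 1

If the supports in $\mathcal S$ are pairwise disjoint, users with different supports share no resource. Definition 1 then splits into independent instances with positive demands, and Theorem 3(a) applies to each.

Otherwise there are $S,S'\in\mathcal S$ and resources $r_1\in S\cap S'$ and $r_2\in S'\setminus S$. Use the construction of Theorem 1 with $r_1,r_2$ as its two resources. Give the users $C_g$ the support $S$ and all other users the support $S'$.

For each additional resource in a user's support, set the demand to 1. Make its capacity so large that it is never dominant and never half used. These resources change no $\gamma_{n,i}$ and cannot be bottlenecks, so the reduction is unchanged. ∎
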